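\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TVD}{\mathrm{TVD}}
\newcommand{\Elo}{\underline{E}}
\newcommand{\Eup}{\overline{E}}

\begin{document}

\begin{frontmatter}

\title{Non-linear codes as optimal RNG conditioners for i.i.d.\ sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best exponential rate at which a seedless conditioner can bring the output of an i.i.d.\ random number generator (RNG) to uniform in total variation, when the source is known or belongs to a known finite set. The result holds over all finite alphabets, at every positive rate below the Shannon entropy except the min-entropy, and outside an explicit class of algebraic sources that we call resonant. The exponent is the smaller of a large-deviation term, previously known to be attained at high rates, and a rate-dependent arithmetic height of the source. It is stable under small errors in the source. For almost every binary source, at rates below the min-entropy, knowing the bias to within a small $\ell$ gives an optimal exponent of order $\sqrt{\log(1/\ell)}$, whereas that of code generator matrices stays bounded.
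\end{abstract}

\end{frontmatter}

\section{Introduction}

The aim of this paper is to find how close to uniform the output of an i.i.d.\ entropy source can be brought by the best conditioning function of a given rate, linear or not. The function is fixed in advance and uses no seed.

For generator matrices of linear codes, the distance from uniform was bounded through the minimum distance in \cite{Lacharme} and through the weight distribution in \cite{TMS}; see \cite{GV, SSG} for later refinements. Non-linear maps that do better at short lengths appear in \cite{Dichtl, Lacharme}. Tomasi, Meneghetti and Sala \cite{TMS} close by arguing that such maps depend on knowing the exact distribution of the source, and that the size of the bias is not enough. This raises two questions: how much can a non-linear map gain, and how well must the source be known?

The first question has been studied at both ends of the range of rates. Every rate below the Shannon entropy is achievable \cite{VV}. Hayashi \cite{Hayashi} gave an achievable error exponent and showed it to be optimal at high enough rates; the same restriction appears in the recent treatment \cite[Corollary 6]{RC}. For a single output bit from a known coin, N\"aslund and Russell \cite{NR} discovered that the answer is arithmetic. They found the exponent for rational biases and showed that it is infinite for almost all biases. For algebraic biases they gave upper and lower bounds, unless an exactly fair bit can be produced. These two works are the closest to ours. Fixed-length maps for an unknown bias can also be obtained from the method of Elias \cite{Elias}, which splits each composition class evenly.

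We treat any finite set of i.i.d.\ sources with full support on a finite alphabet. In Section \ref{sec_height} we define a rate-dependent height of an algebraic source, and show that it limits the error exponent unless the source is \emph{resonant}. A binary source can be resonant only if the ratio of its two probabilities is an algebraic unit. In Section \ref{sec_frames} we build conditioners by rounding in a lattice of complete weight enumerators. In Section \ref{sec_main} we show that the bounds meet, which gives the exact exponent for non-resonant sources at every positive rate below the entropy other than the min-entropy (Theorem \ref{thm_main}). Section \ref{sec_approx} answers the second question up to constant factors, for almost every binary source and rates below its min-entropy. Section \ref{sec_resonant} treats the resonant pair of sources used as an example in \cite{TMS}.

\section{Total variation distance and the height of a source}
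\label{sec_height}

A \emph{source} is a probability vector $\mu=(\mu_1,\ldots,\mu_q)$ with positive entries, and $X$ is a string of $n$ independent samples from it. Logarithms are natural. We write $H$ for the Shannon entropy, $H_\infty(\mu)=-\log\max_i\mu_i$ for the min-entropy and $D$ for the relative entropy.

Fix an output alphabet of size $b\geq2$. At rate $R>0$ the output has $k=\lceil nR/\log b\rceil$ symbols, so it takes $K=b^k$ values, with $e^{nR}\leq K<be^{nR}$. A \emph{conditioner} is any map $f:\{1,\ldots,q\}^n\to\{1,\ldots,K\}$. For a set $\M$ of sources put
\begin{align*}
	\delta_n(\M,R)=\min_f\,\sup_{\mu\in\M}\TVD(f(X),\mathcal U)\,,
\end{align*}
with $\mathcal U$ uniform. Let $\Elo(\M,R)$ and $\Eup(\M,R)$ be the lower and upper limits of $-\frac1n\log\delta_n(\M,R)$.

The \emph{composition} $t\in\mathbb N^q$ of a string counts the occurrences of each symbol. Let $\Delta_n$ be the set of compositions of strings of length $n$, and $W(t)$ the number of strings with composition $t$. Then $|\Delta_n|\leq(n+1)^q$ and $W(t)=e^{nH(t/n)+O(\log n)}$. For $m\leq n$,
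\begin{align}\label{eqn_W}
	W(t)=\sum_{t'\in\Delta_m,\ t'+t''=t}W(t')W(t'')\,,
\end{align}
and in particular $W(t'+t'')\geq W(t')W(t'')$.

A \emph{form} is a homogeneous polynomial $B=\sum_tB_tz^t$ in $z_1,\ldots,z_q$, and $\|B\|_1=\sum_t|B_t|$. Each class $f^{-1}(y)$ is a code, in general non-linear. Its complete weight enumerator is an integer form whose value at $\mu$ is $\mathbb P(f(X)=y)$.

The first obstruction to uniformity is well known: some strings are heavier than a whole class should be. Put
\begin{align*}
	E_0(\mu,R)=\min\Big\{D(\nu\|\mu)\;\Big|\;\sum_i\nu_i\log(1/\mu_i)\leq R\Big\}\,,
\end{align*}
where $\nu$ ranges over probability vectors, and $E_0=\infty$ for $R<H_\infty(\mu)$. In terms of R\'enyi entropies, $E_0=\sup_{\alpha>1}(\alpha-1)(H_\alpha(\mu)-R)$. The exponent achieved in \cite{Hayashi} is the same expression restricted to $\alpha\leq2$. By compactness, $E_0$ is continuous from the right in $R$.

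\begin{lemma}\label{lem_mass}
	If $R\neq H_\infty(\mu)$, then $\Eup(\{\mu\},R)\leq E_0(\mu,R)$.
\end{lemma}
\begin{proof}
	We may assume $R>H_\infty(\mu)$. The distance from uniform equals $\sum_y(\mathbb P(f(X)=y)-1/K)_+$. This is at least half the total mass of the strings of probability at least $2e^{-nR}$. The constraint defining $E_0$ can be satisfied strictly, so the minimiser can be approached by compositions of such strings. Their mass is therefore at least $e^{-nE_0-o(n)}$.
\end{proof}

The second obstruction is arithmetic. Call $\mu$ \emph{algebraic} if all its entries are, and let $F=\mathbb Q(\mu_1,\ldots,\mu_q)$. For a place $v$ of $F$, let $|\cdot|_v$ extend the usual or a $p$-adic absolute value of $\mathbb Q$, and let $n_v$ be the local degree. The product formula reads $\sum_vn_v\log|\xi|_v=0$ for $\xi\in F\setminus\{0\}$.

\begin{definition}
	For algebraic $\mu$ and $0\leq R<\log q$, put
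	\begin{align*}
		e_v(R)&=\max_{H(\nu)\geq R}\ \sum_i\nu_i\log|\mu_i|_v&&\text{for finite }v,\\
		e_v(R)&=\max_{H(\nu)\geq R}\Big(H(\nu)-R+\sum_i\nu_i\log|\mu_i|_v\Big)&&\text{for archimedean }v.
	\end{align*}
	The \emph{height of $\mu$ at rate $R$} is the finite sum
	\begin{align*}
		h_R(\mu)=\sum_vn_ve_v(R)\,.
	\end{align*}
	If $\mu$ is not algebraic, we put $h_R(\mu)=\infty$.
\end{definition}

Each $e_v$ is concave and non-increasing, so $h_R$ is continuous for $0<R<\log q$, and $h_R\leq h_0$. Taking $\nu$ uniform at every place and using the product formula gives $h_R\geq0$. The number $h_0$ is the usual logarithmic height of $\mu$ relative to $F$, with the $\ell_1$ norm at the archimedean places.

Let $\M$ be a finite set of sources, each of entropy greater than $R$. For algebraic $\mu\in\M$, let $g(\mu)\geq1$ be the number of Galois conjugates of $\mu$ that lie in $\M$. They correspond to a set $\Sigma$ of $g(\mu)$ real places of $F$. For $v\in\Sigma$ we have $e_v(R)=-R$, and hence
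\begin{align}\label{eqn_Sigma}
	\sum_{v\notin\Sigma}n_ve_v(R)=h_R(\mu)+g(\mu)R\,.
\end{align}

We shall see that the probability of a typical class has size at most $e^{ne_v(R)+o(n)}$ at $v$. It matters whether the target $1/K$ obeys the same bounds.

\begin{definition}
	A source is \emph{resonant} at rate $R$ if it is algebraic and $e_v(R)\geq-R\log|b|_v/\log b$ at every place $v$.
\end{definition}

If all $\mu_i$ are units at some place dividing $b$, then $e_v(R)=0$ there and $\mu$ is not resonant. So a given source can be resonant for only finitely many prime values of $b$. For binary sources more can be said.

\begin{lemma}\label{lem_unit}
	If $q=2$ and $\mu_1/\mu_2$ is not an algebraic unit, then $\mu$ is not resonant, for any $b$ and any $R>0$.
\end{lemma}
\begin{proof}
	If $\mu$ is algebraic, there is a finite $v$ with $|\mu_1|_v\neq|\mu_2|_v$. Since $\mu_1+\mu_2=1$, the larger of the two equals $1$. A vector $\nu$ with $H(\nu)\geq R$ has both entries bounded away from $0$, so $e_v(R)<0\leq-R\log|b|_v/\log b$.
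\end{proof}

We use Roth's theorem over number fields, in the following form \cite[\S6.2]{BG}. Write $\|\cdot\|_v=|\cdot|_v^{n_v}$ and $H_F(\beta)=\prod_v\max(1,\|\beta\|_v)$. Let $S$ be a finite set of places, let $\alpha_v\in\{0,1,\infty\}$ for $v\in S$, and let $\gamma>0$. Then there is $c>0$ such that
\begin{align}\label{eqn_Roth}
	\prod_{v\in S}\min(1,\|\beta-\alpha_v\|_v)\geq c\,H_F(\beta)^{-2-\gamma}
\end{align}
for all $\beta\in F\setminus\{0,1\}$, where $\|\beta-\infty\|_v$ means $1/\|\beta\|_v$.

\begin{theorem}\label{thm_converse}
	Let $\M$ be finite and $0<R<\min_\M H$. If $\mu\in\M$ is algebraic and not resonant at rate $R$, then
	\begin{align*}
		\Eup(\M,R)\leq h_R(\mu)/g(\mu)\,.
	\end{align*}
\end{theorem}
\begin{proof}
	Fix a small $\gamma>0$ and any conditioner, and let $\xi_y\in F$ be the probability of class $y$ under $\mu$. Only $o(K)$ strings have a composition with $H(t/n)<R-\gamma$, so only $o(K)$ classes contain one. For archimedean $v$, the sum of $|\mu^t|_v$ over all the other strings is $o(K)\,e^{ne_v(R-\gamma)}$. We apply Markov's inequality at these places and the ultrametric inequality at the finite ones. It follows that all but $o(K)$ classes satisfy
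	\begin{align}\label{eqn_typical}
		|\xi_y|_v\leq e^{ne_v(R-\gamma)}\qquad\text{for every }v.
	\end{align}

	Take such a class and put $\beta=K\xi_y$. At a place where resonance fails, (\ref{eqn_typical}) gives $|\beta|_v<1$ for small $\gamma$ and large $n$. Thus $\beta\neq1$.

	Let $S$ consist of the archimedean places and those where $b$ or some $\mu_i$ is not a unit. Outside $S$ we have $e_v=0$ and $|\beta|_v\leq1$. Also $H_F(\beta)\leq e^{Cn}$, with $C$ independent of $\gamma$.

	Suppose that $|\beta-1|_v\leq1/2$ for all $v\in\Sigma$. Apply (\ref{eqn_Roth}) with $\alpha_v=1$ on $\Sigma$. On $S\setminus\Sigma$ take $\alpha_v=0$ if $\|\beta\|_v\leq1$ and $\alpha_v=\infty$ otherwise; there are finitely many such patterns. The factor at $v\in S\setminus\Sigma$ is then $\|\beta\|_v/\max(1,\|\beta\|_v)^2$, and the product of these maxima is within a constant factor of $H_F(\beta)$. Therefore
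	\begin{align*}
		\prod_{v\in\Sigma}|\beta-1|_v\ \geq\ c'\,H_F(\beta)^{-\gamma}\prod_{v\in S\setminus\Sigma}\|\beta\|_v^{-1}\ \geq\ c'\,e^{-C\gamma n}\,e^{-nh_{R-\gamma}(\mu)}\,.
	\end{align*}
	The last step uses $\prod_{v\in S\setminus\Sigma}\|K\|_v=K^{-g(\mu)}$, together with (\ref{eqn_typical}) and (\ref{eqn_Sigma}) at rate $R-\gamma$.

	So for all but $o(K)$ classes, some $v\in\Sigma$ has
	\begin{align*}
		|K\xi_y-1|_v\geq c''\exp\big(-n(h_{R-\gamma}(\mu)+C\gamma)/g(\mu)\big)\,.
	\end{align*}
	The distances from uniform under the $g(\mu)$ conjugate sources add up to $\frac1{2K}\sum_y\sum_{v\in\Sigma}|K\xi_y-1|_v$. The claim follows on letting $\gamma\to0$.
\end{proof}

\section{Conditioners from lattices of weight enumerators}
\label{sec_frames}

We now construct conditioners. We first share out the strings fractionally, and then round in a lattice spanned by integer forms that are small at the source. Rounding against small integer polynomials is a classical device in approximation theory \cite{Ferguson}, and its link with heights is familiar from \cite{Zhang}. Here the coefficients must also be small enough to count actual strings.

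Throughout, $\M$ is a finite set of sources, and $U_\ell$ is the set of sources within distance $\ell$ of $\M$ in the maximum norm.

\begin{definition}
	Let $U$ be a set of sources and $R'>0$. An \emph{$(R',L,\gamma)$-frame} of degree $m$ on $U$ is a finite set $\mathcal B$ of integer forms of degree $m$ whose real span consists of all forms supported on some $\T\subseteq\Delta_m$, such that:
	\begin{enumerate}
		\item[(F1)] $|B_t|\leq W(t)e^{-mR'}$ for all $B\in\mathcal B$ and all $t$;
		\item[(F2)] $|B(z)|\leq e^{-mL}$ for all $B\in\mathcal B$ and $z\in U$;
		\item[(F3)] for each $\mu\in\M$, some $t_\mu\in\T$ has $W(t_\mu)\mu^{t_\mu}\geq e^{-\gamma m}$.
	\end{enumerate}
\end{definition}

Compositions with fewer than $K$ strings cannot be shared evenly. The next lemma shows that one such string, if it is light enough, can be offset by strings of typical composition.

\begin{lemma}\label{lem_offset}
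	Given $R>0$ and $0<\gamma<1/2$, there are $\eta\in(0,\gamma]$ and $c,C,\ell_0>0$ such that the following holds for large $n$. Let $\eta n\leq r\leq2\eta n$. For each $\mu\in\M$, let $u_\mu\in\Delta_{n-r}$ satisfy $W(u_\mu)\mu^{u_\mu}\geq e^{-\gamma n}$. Let $t\in\Delta_n$ satisfy $\mu^t\leq e^{-n(R+4\gamma)}$ for all $\mu\in\M$. Then there is a real form $A^{(t)}$, supported on $\bigcup_\mu(u_\mu+\Delta_r)$, with
	\begin{align*}
		|A^{(t)}_u|&\leq W(u)e^{-n(R+\gamma)}&&\text{for all }u,\\
		|A^{(t)}(z)-z^t|&\leq e^{Cn}\ell^{cn}&&\text{for }z\in U_\ell,\ \ell\leq\ell_0.
	\end{align*}
\end{lemma}
\begin{proof}
	Use coordinates $z_1,\ldots,z_{q-1}$, with $z_q=1-\sum_{i<q}z_i$. For each $\mu\in\M$, fix a real polynomial $P_\mu$ of degree less than $|\M|$ that equals $1$ at $\mu$ and vanishes on the rest of $\M$. Choose $\rho\in(0,1)$ so that, on the complex polydisc of radius $\rho$ about each $\mu$, we have $|P_\mu|\geq e^{-\gamma/3}$ and $\big|\log|z_i/\mu_i|\big|\leq\gamma/3$ for all $i\leq q$.

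	Put $j=\lfloor r/|\M|\rfloor$. On that polydisc, the function $\varphi_\mu=z^{t-u_\mu}P_\mu^{-j}$ is holomorphic and bounded by
	\begin{align*}
		G_\mu=\mu^{t-u_\mu}e^{\gamma n}\leq W(u_\mu)e^{-n(R+2\gamma)}\,.
	\end{align*}
	By Cauchy's estimates, its Taylor coefficients of order $i$ at $\mu$ are at most $G_\mu\rho^{-i}$ in modulus. Let $\tilde\varphi_\mu$ be its Taylor polynomial of degree $j$.

	The polynomial $P_\mu^j\tilde\varphi_\mu$ has degree at most $r$. Multiplying its terms by powers of $z_1+\cdots+z_q$ turns it into a form $N_\mu$ of degree $r$ with $\|N_\mu\|_1\leq G_\mu C_1^r$, where $C_1$ depends only on $\M$ and $\rho$. Choose $\eta\leq\gamma$ with $C_1^{2\eta}\leq e^{\gamma/2}$, and put
	\begin{align*}
		A^{(t)}=\sum_{\mu\in\M}z^{u_\mu}N_\mu\,.
	\end{align*}
	The bound on the coefficients follows, since $W(u_\mu)\leq W(u)$ for $u\in u_\mu+\Delta_r$.

	Now let $z$ be a source within $\ell\leq\ell_0=\rho/2$ of $\mu$. The term indexed by $\mu$ differs from $z^t$ by $z^{u_\mu}P_\mu^j(\tilde\varphi_\mu-\varphi_\mu)$, and $|\tilde\varphi_\mu-\varphi_\mu|\leq2^qG_\mu(2\ell/\rho)^j$. Every other term contains a factor $P_{\mu'}(z)^j$ with $P_{\mu'}(z)=O(\ell)$. All remaining factors are $e^{O(n)}$, uniformly in $\ell$. The error is thus at most $e^{Cn}\ell^j$, and we may take $c=\eta/(2|\M|)$.
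\end{proof}

\begin{theorem}\label{thm_construction}
	Given $R>0$ and $0<\gamma<1/2$, put $R_\gamma=(R+\gamma)/(1-2\gamma)$. There are $c,C,\ell_0>0$, depending only on $\M$, $R$ and $\gamma$, with the following property. If $\ell\leq\ell_0$, $L>0$, and there is an $(R_\gamma,L,\gamma)$-frame of some degree on $U_\ell$, then
	\begin{align*}
		\Elo(U_\ell,R)\geq\min\Big\{\min_{\mu\in\M}E_0(\mu,R+4\gamma)-C\ell,\ \ c\log\tfrac1\ell-C,\ \ (1-2\gamma)L-R\Big\}.
	\end{align*}
\end{theorem}
\begin{proof}
	Let the frame have degree $m$, and take $\eta$ from Lemma \ref{lem_offset}. For large $n$, write $n=sm+r$ with $\eta n\leq r\leq2\eta n$, so that $sm\geq(1-2\gamma)n$. Let $\mathcal S$ be the sumset of $s$ copies of $\T$ and one copy of $\Delta_r$.

	The products of $s$ members of the frame and one monomial of degree $r$ span the forms supported on $\mathcal S$. Choose a basis among them; it has at most $N=(n+1)^q$ elements. By (F1) and (\ref{eqn_W}), the coefficient of a basis element at $u$ is at most $W(u)e^{-n(R+\gamma)}$ in modulus. By (F2), its modulus on $U_\ell$ is at most $e^{-(1-2\gamma)Ln}$.

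	Call $t\in\Delta_n\setminus\mathcal S$ \emph{light} if $\mu^t\leq e^{-n(R+4\gamma)}$ for all $\mu\in\M$, and \emph{heavy} otherwise. By (F3) and (\ref{eqn_W}), Lemma \ref{lem_offset} applies to each light $t$ with $u_\mu=st_\mu$, and $A^{(t)}$ is supported on $\mathcal S$. For $y=0,\ldots,K$ put
	\begin{align*}
		\Phi_y=\frac yK\sum_{u\in\mathcal S}W(u)z^u+\sum_{t\text{ light}}\Big\{\frac{yW(t)}K\Big\}A^{(t)}\,,
	\end{align*}
	where braces denote the fractional part. For $0<y<K$, let $\Psi_y$ be the integer form obtained by rounding the coordinates of $\Phi_y$ in our basis to integers. For $y=0$ and $y=K$ the form $\Phi_y$ is already integral, and we put $\Psi_y=\Phi_y$. Finally, let
	\begin{align*}
		C_y=\Psi_y+\sum_{t\text{ light}}\Big\lfloor\frac{yW(t)}K\Big\rfloor z^t\,.
	\end{align*}

	For $u\in\mathcal S$, the coefficient of $C_y$ at $u$ differs from $yW(u)/K$ by at most $2NW(u)e^{-n(R+\gamma)}$. For large $n$ this is less than $W(u)/(2K)$. Hence, at every composition $u$ that is not heavy, the coefficient of $C_y$ is an integer that rises monotonically from $0$ to $W(u)$ as $y$ goes from $0$ to $K$. We may therefore divide the strings of these compositions into $K$ classes with enumerators $C_y-C_{y-1}$. Strings of heavy composition are all sent to the first class.

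	Let $z\in U_\ell$, and let $\pi(z)$ be the mass of the heavy compositions under $z$. Then
	\begin{align*}
		C_y(z)-\frac yK(1-\pi(z))=(\Psi_y-\Phi_y)(z)+\sum_{t\text{ light}}\Big\{\frac{yW(t)}K\Big\}\big(A^{(t)}(z)-z^t\big)\,.
	\end{align*}
	Taking differences and summing over $y$ gives
	\begin{align*}
		\TVD(f(X),\mathcal U)\leq\pi(z)+KN\big(e^{-(1-2\gamma)Ln}+e^{Cn}\ell^{cn}\big)\,.
	\end{align*}

	For heavy $t$, let $\mu\in\M$ maximise $\mu^t$. Then $z^t\leq e^{O(\ell n)}\mu^t$, and
	\begin{align*}
		W(t)\mu^t\leq e^{-nD(t/n\|\mu)}\leq e^{-nE_0(\mu,R+4\gamma)}\,.
	\end{align*}
	This bounds $\pi(z)$, and the result follows after enlarging $C$.
\end{proof}

\section{The exact exponent of optimal conditioners}
\label{sec_main}

It remains to find frames. For algebraic sources, the geometry of numbers provides frames that match Theorem \ref{thm_converse}. Let $\M_1$ be the set of algebraic members of $\M$.

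\begin{lemma}\label{lem_algebraic}
	Let $0<R'<\min_\M H$ and $\gamma>0$. Suppose that $L<R'+h_{R'}(\mu)/g(\mu)$ for all $\mu\in\M_1$. Then there is an $(R',L,\gamma)$-frame on $\M_1$ of every sufficiently large degree $m$.
\end{lemma}
\begin{proof}
	By continuity, choose $R^*>R'$ for which the hypotheses still hold. If $\M_1$ is empty, the monomials $z^t$ with $H(t/m)\geq R^*$ form a frame.

	Otherwise, choose one source from each conjugacy class in $\M_1$. Let $\mathbb A$ be the product of their fields, and put $d=\dim_{\mathbb Q}\mathbb A$. Evaluation at the chosen sources maps rational forms to $\mathbb A$, and real forms to $\mathbb A\otimes\mathbb R$. The conjugates of these sources are $d$ distinct points of the hyperplane $\sum_iz_i=1$. By interpolation, evaluation is therefore onto in each degree at least $d-1$. Put
	\begin{align*}
		\T_0=\{t\in\Delta_{m-d}\mid H(t/(m-d))\geq R^*\}\,,\qquad\T=\T_0+\Delta_d\,.
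	\end{align*}
	On $\T$ we have $W(t)\geq e^{mR^*-o(m)}$. Condition (F3) holds for large $m$, because $H(\mu)>R^*$ for every $\mu\in\M$.

	\emph{The kernel.} Call $t+\Delta_d$ a \emph{cell} when $t\in\T_0$. Fix an integer basis of the kernel of evaluation in degree $d$. Let $\mathcal B_0$ consist of its multiples by $z^t$ for $t\in\T_0$. We claim that $\mathcal B_0$ spans the kernel among forms supported on $\T$.

	Modulo $\mathcal B_0$, the forms on any one cell make up a space of dimension $d$. If $t,t'\in\T_0$ differ by moving one unit between two coordinates, their cells share a translate of $\Delta_{d-1}$. That translate already evaluates onto $\mathbb A$, so the two spaces coincide. The set $\T_0$ is connected under such moves, since moving a unit from a larger entry to a smaller one does not decrease entropy. The whole quotient thus has dimension $d$, which proves the claim.

	The forms in $\mathcal B_0$ have bounded coefficients and vanish on $\M_1$, so they satisfy (F1) and (F2). Each composition lies in boundedly many cells. Rounding coordinates with respect to $\mathcal B_0$ therefore gives the following:
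	\begin{itemize}
		\item[$(*)$] If a real form $Z$ on $\T$ has the same value as some integer form on $\T$, then that integer form can be chosen with all its coefficients within $O(1)$ of those of $Z$.
	\end{itemize}

	\emph{Small values.} Let $\mu$ be one of the chosen sources, with field $F$ and set of places $\Sigma$. Let $\mathfrak a$ be the fractional ideal generated by the $\mu^t$ with $t\in\T_0$. Its norm satisfies
	\begin{align*}
		\log N(\mathfrak a)=-m\sum_{v\text{ finite}}n_ve_v(R^*)+o(m)\,.
	\end{align*}
	By Minkowski's theorem, $\mathfrak a$ contains a non-zero $\xi$ obeying any archimedean bounds $|\xi|_v\leq\lambda_v$ for which $\prod_v\lambda_v^{n_v}\geq C_FN(\mathfrak a)$. By (\ref{eqn_Sigma}), we may thus require
	\begin{align}
		|\xi|_v&\leq e^{me_v(R^*)}&&\text{for archimedean }v\notin\Sigma,\nonumber\\
		|\xi|_v&\leq e^{-m(R^*+h_{R^*}(\mu)/g(\mu))+o(m)}&&\text{for }v\in\Sigma.\label{eqn_small}
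	\end{align}
	Since $h_{R^*}\geq0$, we have $|\xi|_v\leq e^{me_v(R^*)+o(m)}$ at every archimedean place.

	\emph{Lifting.} The values of integer forms of degree $d$ make up a full lattice in $\mathbb A$. It contains $N_0\mathcal O_{\mathbb A}$ for a fixed integer $N_0\geq1$, where $\mathcal O_{\mathbb A}$ is the product of the rings of integers. Let $\omega$ belong to a fixed integral basis of $F$. Regard $\xi'=N_0\omega\xi$ as an element of $\mathbb A$ with all other components zero. Then $\xi'$ is the value of an integer form on $\T$.

	For each archimedean place $v$ of $F$, choose $t_v\in\T_0$ whose normalisation attains the maximum defining $e_v(R^*)$ up to $o(1)$. Then
	\begin{align*}
		|\xi'/\mu^{t_v}|_v\leq W(t_v)e^{-mR^*+o(m)}\,.
	\end{align*}
	So there is a real form on the cell $t_v+\Delta_d$ with value $\xi'$ at $v$, value $0$ at all other archimedean places of $\mathbb A$, and coefficients at most $W(t_v)e^{-mR^*+o(m)}$ in modulus. Sum these forms over $v$ and apply $(*)$. We obtain an integer form with value $\xi'$ that satisfies (F1) for large $m$. It satisfies (F2) by (\ref{eqn_small}).

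	As $\mu$ and $\omega$ vary, the values $\xi'$ run through a $\mathbb Q$-basis of $\mathbb A$. Together with $\mathcal B_0$, these forms make up a frame.
\end{proof}

For the other sources we use polynomials in one variable. The \emph{size} of a non-zero integer polynomial or form is $\sigma(Q)=\deg Q+\log\|Q\|_1$. The next lemma is the standard argument of Dirichlet and Gelfond.

\begin{lemma}\label{lem_Dirichlet}
	Let $x$ be real and transcendental. For every large $\tau$, there is a non-constant irreducible $Q\in\mathbb Z[T]$ with $\sigma(Q)\leq3\tau$ and $|Q(x)|\leq e^{-\tau\sigma(Q)/6}$.
\end{lemma}
\begin{proof}
	There are at least $e^{\tau^2}$ polynomials of degree at most $\tau$ with integer coefficients in $[0,e^\tau]$. Their values at $x$ lie in an interval of length $e^{O(\tau)}$. Some non-zero difference $P$ of two of them therefore has $|P(x)|\leq e^{-\tau^2/2}$.

	The Mahler measure $M$ is multiplicative and satisfies $M(Q)\leq\|Q\|_1\leq2^{\deg Q}M(Q)$. So the sizes of the non-constant irreducible factors of $P$ add up to at most $(2+\log2)\tau+\log(\tau+1)\leq3\tau$. One of these factors must satisfy the claim.
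\end{proof}

A \emph{$\kappa$-pair} on a set $V$ of sources consists of two coprime non-constant integer forms $Q_1,Q_2$, in the same two variables, with $|Q_i|\leq e^{-\kappa\sigma(Q_i)}$ on $V$.

If $\mu$ is not algebraic, some ratio $x=\mu_i/\mu_j$ is transcendental. Lemma \ref{lem_Dirichlet} then yields infinitely many polynomials as $\tau\to\infty$, since none of them vanishes at $x$. Homogenising two of them shows that $\{\mu\}$ has a $\kappa$-pair for every $\kappa$.

\begin{lemma}\label{lem_frames}
	Under the hypotheses of Lemma \ref{lem_algebraic}, and with $L>0$, there is $\beta>0$ such that the following holds for every $\kappa>0$. If for each $\mu\in\M\setminus\M_1$ we have a $\kappa$-pair on a set $V_\mu$, then there is an $(R',\min\{L,\kappa\beta/8-1\},\gamma)$-frame on $\M_1\cup\bigcup_\mu V_\mu$. If $\M_1$ is empty, $\beta$ does not depend on $L$.
\end{lemma}
\begin{proof}
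	By Lemma \ref{lem_algebraic} and continuity, there are $R''>R'$ and $L''>L$ with an $(R'',L'',\gamma/2)$-frame on $\M_1$ in every large degree $m$. By (F1), its forms have modulus at most $1$ at every source.

	Given a $\kappa$-pair, put $s_i=\lfloor\beta m/(2\sigma(Q_i))\rfloor$. Consider the monomial multiples of $Q_1^{s_1}$ and $Q_2^{s_2}$, in the two variables of the pair, of degree $s_1\deg Q_1+s_2\deg Q_2-1\leq\beta m$. By coprimality they span all forms of that degree in those variables. Each has $\ell_1$ norm at most $e^{\beta m}$ and, for large $m$, modulus at most $e^{-\kappa\beta m/4}$ on $V_\mu$.

	Take all products of a member of the frame with one such multiple for each $\mu\in\M\setminus\M_1$. They span the forms supported on a sumset, and have degree $m'\leq(1+a\beta)m$, where $a=|\M|$. These products satisfy the following bounds:
	\begin{itemize}
		\item the coefficient at $t$ is at most $W(t)e^{-m(R''-a\beta)}$ in modulus;
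		\item the modulus on $\M_1$ is at most $e^{-m(L''-a\beta)}$;
		\item the modulus on each $V_\mu$ is at most $e^{-m(\kappa\beta/4-a\beta)}$.
	\end{itemize}
	The quantity in (F3) loses at most a factor $(\min_i\mu_i)^{a\beta m}$. Any sufficiently small $\beta\leq1/a$ now gives the claim.
\end{proof}

We can now state the main result. For non-algebraic $\mu$, we read $h_R(\mu)/g(\mu)$ as $\infty$.

\begin{theorem}\label{thm_main}
	Let $\M$ be a finite set of sources, let $0<R<\min_\M H$, and put
	\begin{align*}
		E(\M,R)=\min_{\mu\in\M}\ \min\Big\{E_0(\mu,R),\ \frac{h_R(\mu)}{g(\mu)}\Big\}\,.
	\end{align*}
	\begin{enumerate}
		\item[(a)] For every $E'<E(\M,R)$ there is $\ell>0$ such that $\Elo(U_\ell,R)\geq E'$.
		\item[(b)] Suppose that no $\mu\in\M$ is resonant at rate $R$ or has $H_\infty(\mu)=R$. Then
		\begin{align*}
			\lim_{n\to\infty}-\frac1n\log\delta_n(\M,R)=E(\M,R)\,.
		\end{align*}
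	\end{enumerate}
\end{theorem}
\begin{proof}
	For (a), use the continuity of $h_R$ and the right continuity of $E_0$ to choose $\gamma$ and $0<L<L_1$ such that $R_\gamma<\min_\M H$ and, for all $\mu\in\M$,
	\begin{align*}
		E_0(\mu,R+4\gamma)>E',\qquad(1-2\gamma)L-R>E',\qquad L_1<R_\gamma+\frac{h_{R_\gamma}(\mu)}{g(\mu)}\,.
	\end{align*}
	Lemma \ref{lem_frames}, with $V_\mu=\{\mu\}$ and $\kappa$ large, gives an $(R_\gamma,L_1,\gamma)$-frame on $\M$. A frame is a finite set of polynomials, so by continuity it is an $(R_\gamma,L,\gamma)$-frame on $U_\ell$ for all small $\ell$. Theorem \ref{thm_construction} gives (a) once $\ell$ is small enough.

	Part (b) follows from (a), Lemma \ref{lem_mass} and Theorem \ref{thm_converse}.
\end{proof}

\begin{corollary}
	If some entry of $\mu$ is transcendental, the optimal exponent is $\sup_{\alpha>1}(\alpha-1)(H_\alpha(\mu)-R)$ for all $0<R<H(\mu)$ with $R\neq H_\infty(\mu)$. In particular, below the min-entropy the error decays faster than any exponential.
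\end{corollary}

\begin{corollary}\label{cor_rational}
	Let $\mu=(a_1/N,a_2/N)$ be in lowest terms, with $a_1\neq a_2$. Let $0<R<H(\mu)$ with $R\neq H_\infty(\mu)$, and let $\theta<1/2$ solve $H(\theta,1-\theta)=R$. The optimal exponent is
	\begin{align*}
		\min\big\{E_0(\mu,R),\ \log N-R-\theta\log(a_1a_2)\big\}\,.
	\end{align*}
	It is the same if the sign of the bias is unknown.
\end{corollary}
\begin{proof}
	By Lemma \ref{lem_unit} the source is not resonant. In $h_R$, the real place contributes $-R$, the primes dividing $N$ contribute $\log N$, and those dividing $a_i$ contribute $-\theta\log a_i$. Exchanging $a_1$ and $a_2$ changes neither term, and $g=1$ for rational sources.
\end{proof}

As $R\to0$ the exponent tends to $\log N$, the one-bit value found in \cite{NR}.

For comparison, consider a binary generator matrix of minimum distance $d$, applied to bits of bias $\varepsilon=|\mu_1-\mu_2|$. One parity of the output has bias $\varepsilon^d$, so the distance from uniform is at least $\varepsilon^d/2$. By the asymptotic Plotkin bound, the exponent of any sequence of such matrices is at most
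\begin{align}\label{eqn_linear}
	\frac12\Big(1-\frac R{\log2}\Big)\log\frac1\varepsilon\,.
\end{align}
Take $\mu=(1/3,2/3)$ and half an output bit per input bit. Measured in bits, the exponent achieved in \cite{Hayashi} is about $0.348$, and (\ref{eqn_linear}) is about $0.396$. The optimum given by Corollary \ref{cor_rational} is about $0.975$.

\section{Sources of approximately known bias}
\label{sec_approx}

The bias of a physical source is known only to some precision $\ell$. The exponent is then limited by the algebraic sources of low height that lie within this precision. We determine the resulting order of growth.

We need a metric estimate going back to Nesterenko \cite{Nesterenko}, and include the short proof of the case we use.

\begin{lemma}\label{lem_metric}
	For almost every real $x$ there is $C_0\geq1$ such that $|Q(x)|\geq e^{-C_0\sigma(Q)^2}$ for all non-constant irreducible $Q\in\mathbb Z[T]$.
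\end{lemma}
\begin{proof}
	Let $Q$ have degree $d$ and size $\sigma$, and let $\alpha$ be its root nearest to $x$. The resultant of $Q$ and $Q'$ is a non-zero integer, which gives $|Q'(\alpha)|\geq(d\|Q\|_1^2)^{1-d}\geq e^{-2\sigma^2}$. Also $|Q'(\alpha)|\,|x-\alpha|\leq2^{d-1}|Q(x)|$. So the set where $|Q(x)|<e^{-C\sigma^2}$ has measure at most $d\,2^de^{(2-C)\sigma^2}$.

	There are $e^{O(j^2)}$ polynomials of size at most $j$. For large $C$, the Borel--Cantelli lemma shows that almost every $x$ lies in only finitely many of these sets. If $x$ is transcendental, the exceptions are absorbed by enlarging the constant.
\end{proof}

\begin{theorem}\label{thm_calibration}
	For almost every $\varepsilon\in(0,1)$ the following holds. Let $\M$ consist of the two binary sources of bias $\varepsilon$, and let $R>0$ be less than their min-entropy. There are $c_1,c_2>0$, depending on $\varepsilon$ and $R$, such that for all sufficiently small $\ell$,
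	\begin{align*}
		c_1\sqrt{\log(1/\ell)}\ \leq\ \Elo(U_\ell,R)\ \leq\ \Eup(U_\ell,R)\ \leq\ c_2\sqrt{\log(1/\ell)}\,.
	\end{align*}
\end{theorem}
\begin{proof}
	Let $\mu=((1+\varepsilon)/2,(1-\varepsilon)/2)$, and suppose that $x=\mu_1/\mu_2$ satisfies Lemma \ref{lem_metric}. The polynomial of Lemma \ref{lem_Dirichlet} then has size between $\tau/(6C_0)$ and $3\tau$.

	Apply Lemma \ref{lem_Dirichlet} at $\tau$ and at $19C_0\tau$. The two polynomials have different sizes, so they are coprime. With $C_2=57C_0$, they satisfy
	\begin{align}\label{eqn_pair}
		\frac\tau{6C_0}\leq\sigma(Q_i)\leq C_2\tau\,,\qquad|Q_i(x)|\leq e^{-\tau\sigma(Q_i)/6}\qquad(i=1,2).
	\end{align}

	\emph{Lower bound.} Define $\tau$ by $\ell=e^{-C_2\tau^2}$, so that $\ell\leq e^{-\tau\sigma(Q_i)}$. Within distance $\ell$ of $\mu$, the homogenisation of $Q_i$ varies by at most $\ell e^{\sigma(Q_i)}$. For small $\ell$, the two forms are therefore a $(\tau/12)$-pair on that neighbourhood. Exchanging the variables gives such a pair around the other member of $\M$.

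	Fix $\gamma$ with $R+4\gamma<H_\infty(\mu)$ and $R_\gamma<H(\mu)$. Since $\M_1$ is empty, Lemma \ref{lem_frames} gives an $(R_\gamma,\beta\tau/96-1,\gamma)$-frame on $U_\ell$, with $\beta$ independent of $\ell$. In Theorem \ref{thm_construction} the first term is infinite, the second has order $\tau^2$, and the third has order $\tau$. This proves the lower bound.

	\emph{Upper bound.} We find a non-resonant source of small height in $U_\ell$. Now take $\tau=\sqrt{72C_0\log(1/\ell)}$ in (\ref{eqn_pair}). Let $d_i=\deg Q_i$ and $d=d_1+d_2$. The polynomials $T^jQ_1$ with $j\leq d_2$ and $T^jQ_2$ with $j<d_1$ form a basis of the real polynomials of degree at most $d$.

	For $\Lambda\geq2$, round $\frac12\big(\Lambda(T-x)-T^d\big)$ in this basis to an integer polynomial $P_1$, and put
	\begin{align*}
		P=T^d+2P_1=\Lambda(T-x)+Z\,.
	\end{align*}
	By (\ref{eqn_pair}), uniformly in $\Lambda$, we have $\|Z\|_1\leq e^{O(\tau)}$ and, for small $\ell$,
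	\begin{align*}
		|Z(x)|\leq e^{O(\tau)-\tau^2/(36C_0)}\leq\ell\,.
	\end{align*}
	Choose $\Lambda=e^{O(\tau)}$ so large that $|Z'|\leq\Lambda/2$ on $[x-1,x+1]$. Then $P'\geq1$ there, so $P$ has a real root $\alpha$ with $|\alpha-x|\leq\ell$.

	The source $\mu'=(\alpha,1)/(1+\alpha)$ lies in $U_\ell$, and $H(\mu')>R$ for small $\ell$. Since $P\equiv T^d\pmod2$, we have $|\alpha|_v<1$ at the places above $2$. By Lemma \ref{lem_unit}, $\mu'$ is not resonant. Theorem \ref{thm_converse} for the set $\{\mu'\}$ now gives
	\begin{align*}
		\Eup(U_\ell,R)\leq h_R(\mu')\leq h_0(\mu')\leq d\log2+\log M(P)=O(\tau)\,,
	\end{align*}
	as required.
\end{proof}

So for almost every bias, at rates below the min-entropy, a sufficiently accurate estimate of its size is enough for non-linear maps to beat the linear bound (\ref{eqn_linear}) by any prescribed factor. The sign of the bias is not needed.

\section{Resonant sources}
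\label{sec_resonant}

The hypothesis on resonance in Theorem \ref{thm_main}(b) cannot be dropped. Consider the Bernoulli sources $B_+$ and $B_-$ of \cite{TMS}, with parameters $2^{-1/2}$ and $1-2^{-1/2}$. It is observed there that the product of two bits is uniform for $B_+$ and far from uniform for $B_-$. Both sources have half a bit of min-entropy, so at most $n/2$ exactly uniform bits can be drawn from $n$ samples. A single conditioner nearly attains this for both.

\begin{theorem}\label{thm_exact}
	For large $n$ and $k=\lfloor n/2-3\log_2n\rfloor$, there is a map $\{0,1\}^n\to\{0,1\}^k$ whose output is exactly uniform under both $B_+$ and $B_-$.
\end{theorem}
\begin{proof}
	Let $K=2^k$ and $Q=T^4-6T^2+1$. The roots of $Q$ are $\pm(\sqrt2\pm1)$, and they include the odds of both sources. It suffices to find $K$ classes whose weight enumerators are all congruent to $(1+T)^n/K$ modulo $Q$.

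	We have $(1+T)^4\equiv4(T^3+3T^2+T)$. Since $k\leq2\lfloor n/4\rfloor$, the polynomial $(1+T)^n/K$ is congruent to an integer polynomial.

	Let $J$ be the interval of weights $w$ with $\binom nw\geq100K$. For $0\leq y\leq K$, put $D_y=\sum_{w\notin J}\{y\binom nw/K\}T^w$. Every root $\rho$ of $Q$ has $\max(1,|\rho|)=2^{-1/2}(1+|\rho|)$, so
	\begin{align*}
		|D_y(\rho)|\leq(n+1)2^{-n/2}(1+|\rho|)^n\,.
	\end{align*}

	Let $w_\rho$ maximise $\binom nw|\rho|^w$. The maximum is at least $(1+|\rho|)^n/(n+1)$. The ratio $w_\rho/n$ tends to $2^{-1/2}$ or $1-2^{-1/2}$, where the binary entropy exceeds $0.8$ bits. Hence $w_\rho,\ldots,w_\rho+3$ lie in $J$.

	Let $L_\rho$ be the Lagrange cubics at the roots of $Q$, and put
	\begin{align*}
		Z_y=\sum_\rho D_y(\rho)(T/\rho)^{w_\rho}L_\rho(T)\,.
	\end{align*}
	Then $Z_y\equiv D_y$, the polynomial $Z_y$ is supported on $J$, and its coefficient at $w$ is $O(n^22^{-n/2})\binom nw=O(1/n)\binom nw/K$. Moreover,
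	\begin{align*}
		\Phi_y:=\frac yK\sum_{w\in J}\binom nwT^w+Z_y\ \equiv\ \frac yK(1+T)^n-\sum_{w\notin J}\Big\lfloor\frac yK\binom nw\Big\rfloor T^w\,.
	\end{align*}

	The right-hand side is congruent to an integer polynomial. Since $Q$ is monic with $Q(0)=1$, we may take that polynomial to be supported on $J$. It differs from $\Phi_y$ by a real combination of shifts of $Q$ supported on $J$. Rounding this combination gives an integer polynomial $\Psi_y\equiv\Phi_y$, supported on $J$, with coefficients within $4$ of those of $\Phi_y$. For $y=0$ and $y=K$ take $\Psi_y=\Phi_y$.

	For large $n$, the coefficient of $\Psi_y$ at $w\in J$ is within $\binom nw/(2K)$ of $y\binom nw/K$. As in Theorem \ref{thm_construction}, the successive differences of $\Psi_y+\sum_{w\notin J}\lfloor y\binom nw/K\rfloor T^w$ are then the weight enumerators of a partition of $\{0,1\}^n$. Each is congruent to $(1+T)^n/K$.
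\end{proof}

\section{Conclusions}

For a finite set of non-resonant i.i.d.\ sources, at positive rates below their entropies and different from their min-entropies, only two things limit the error exponent of a conditioner. One is the mass of the strings that are too heavy for a single class. The other is the height of the source at the given rate, which measures how finely class probabilities can be adjusted. The optimum is stable under small errors in the source. For almost every binary source, at rates below the min-entropy, it grows as the square root of the number of known digits of the bias.

We have not determined the exponent at $R=H_\infty$. For resonant sources in general, Theorem \ref{thm_main}(a) gives only a lower bound. The exact exponent for a fixed interval of biases also remains open.

\end{document}
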